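# Safe and Unsafe Parameter Updates in a Continuation Method for Quadratically Constrained Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

The continuation method of Kanzow and Jiang applies damped Newton steps to a smoothed KKT-system with a barrier parameter $\mu$ and a regularization parameter $\varepsilon$. We consider problems with an affine monotone operator and $m$ concave quadratic constraints satisfying the linear independence constraint qualification. Up to an absolute constant, we determine how far the two parameters can be lowered from an exact point of the path if the Newton iteration is to converge on all such problems. For $\mu$ alone, the answer is a fraction of order $1/\sqrt m$. For each update $\mu\to\mu'$ with $(m-1)(1-\sqrt{\mu'/\mu})^2>1$, we construct a strongly convex program with only one nonaffine constraint on which the method never recovers, however the parameters are lowered afterwards. We also give a one-dimensional program on which the published implementation fails from its standard starting point.

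**Key words.** Variational inequality problems, continuation methods, smoothing Newton methods, lower bounds.

**AMS (MOS) subject classifications.** 90C33, 65K10, 65H10.

**Abbreviated title.** Safe Parameter Updates.

## 1 Introduction

Let $F:\mathbb R^n\to\mathbb R^n$ be monotone, and let $X=\{x\mid g(x)\ge0\}$ with concave functions $g_1,\dots,g_m$. The *variational inequality problem* VIP$(X,F)$ asks for a point $x^*\in X$ with

$$F(x^*)^T(x-x^*)\ge0\quad\text{for all }x\in X.$$

Like Chen and Harker [3], Kanzow and Jiang [6] approach this problem by continuation. They follow the zeros $w(\mu,\varepsilon)=(x(\mu,\varepsilon),y(\mu,\varepsilon),z(\mu,\varepsilon))$ of

$$\Phi(w;\mu,\varepsilon):=\begin{pmatrix}F(x)+\varepsilon x-\nabla g(x)^Ty\\ g(x)-z\\ \varphi_\mu(y,z)\end{pmatrix},\qquad \varphi_\mu(y_i,z_i):=y_i+z_i-\sqrt{(y_i-z_i)^2+4\mu},$$

as $\mu,\varepsilon\downarrow0$. Their convergence theory concerns exact zeros and puts no limit on the speed at which the parameters decrease. Their implementation takes damped Newton steps and allows negative multipliers $y_i$. For nonaffine constraints, however, the Jacobian of $\Phi$ is shown to be nonsingular only where $y\ge0$. We ask how much of the theory can be carried over to the Newton iteration.

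Our answer concerns affine $F$ and quadratic $g$ under the linear independence constraint qualification (LICQ). The line search is that of [6], with Armijo constant at most $1/2$. Suppose that the method has reached $w(\mu,\varepsilon)$ exactly, that $\|x(\mu,\varepsilon)\|\le R$, and that the parameters are lowered to $\mu'\in(0,\mu]$ and $\varepsilon'\in(0,\varepsilon]$. Put

$$\theta:=1-\sqrt{\mu'/\mu},\qquad \Gamma:=\Big(m\theta^2+\frac{(\varepsilon-\varepsilon')^2R^2}{4\varepsilon'\mu}\Big)^{1/2}.\tag{1}$$

We prove the following.

- If $\Gamma\le1/11$, the damped Newton iteration with parameters $(\mu',\varepsilon')$ converges to $w(\mu',\varepsilon')$ on every such problem.
- If $\Gamma^2>1+\theta^2$, in particular if $\Gamma\ge\sqrt2$, it fails to converge on some strongly convex program with a single nonaffine constraint.
- If $(m-1)\theta^2>1$, this program can be chosen so that no later decrease of the parameters repairs the failure. If $(m-1)\theta^2\ge4$, it can be chosen so that the residual never falls below one sixth of its value just after the update.

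When all constraints are affine, every update succeeds. One quadratic constraint therefore forces any schedule that is fixed in advance, and is to work on all these problems, to use short updates. For example, halving $\mu$ can be fatal when $m=13$. The reduction by a factor of $100$ that occurs in the updating rule of [6] can be fatal when $m=3$.

The closest earlier work known to us is that of Facchinei, Fischer, Kanzow and Peng [5]. They observe that the Fischer–Burmeister merit function of a KKT-system can have stationary points which are not solutions, even for a strongly monotone problem, and they therefore impose $y\ge0$. This does not decide whether a continuation method can be trapped when it starts on its path. Failures of line search Newton methods were exhibited by Wächter and Biegler [8], for a nonconvex program and an infeasible start, and were analysed further by Byrd, Marazzi and Nocedal [2]. For convex quadratically constrained programs, by contrast, the classical barrier method converges with any fixed reduction factor, see den Hertog, Roos and Terlaky [4]. There, updates of order $1/\sqrt m$ only improve the complexity bound. To our knowledge, it has not been shown before that such updates are needed for a smoothing method to converge at all. Our positive result follows the pattern of short-step interior-point analysis [7]. For linear complementarity problems, Xu and Burke [9] gave an analysis of this kind using $\varphi_\mu$ and a rescaled Newton direction.

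Section 2 states the algorithm and some properties of its steps. Section 3 contains the one-dimensional example. The lower bound is proved in Section 4 and the matching positive result in Section 5. Section 6 comments on the scope of the results.

## 2 Background Material

Unmarked norms are Euclidean.

**2.1 Definition.** We call VIP$(X,F)$ a *quadratic problem* if $F(x)=Ax+c$ is monotone, each $g_i$ is a concave polynomial of degree at most two, $X\ne\emptyset$, and the LICQ holds on $X$, that is, the gradients of the active constraints are linearly independent at every point of $X$. If, in addition, $A$ is symmetric and positive definite, we speak of a *strongly convex program*.

We write $Q_i:=-\nabla^2g_i$. The following facts are Lemma 3.9, Lemma 3.10 and Theorem 3.12 of [6], specialized to this class.

**2.2 Theorem.** *Consider a quadratic problem, and let $\mu,\varepsilon>0$.*

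(a) *The map $\Phi(\cdot;\mu,\varepsilon)$ has exactly one zero $w(\mu,\varepsilon)$. It satisfies $y,z>0$ and $y_iz_i=\mu$.*

(b) *Every solution $x^*$ satisfies $\|x(\mu,\varepsilon)-x^*/2\|^2\le\|x^*\|^2/4+m\mu/\varepsilon$.*

(c) *The Jacobian $\nabla\Phi(w;\mu,\varepsilon)$ is nonsingular if $y\ge0$. If $g$ is affine, it is nonsingular for all $w$.*

The next algorithm is Algorithm 5.1 of [6], with the Newton system formed at the current iterate and the updating rule left open. We omit the termination test $\|\Phi(w^k;0,0)\|\le10^{-6}$. The experiments in [6] use $\beta=1/2$ and $\sigma=10^{-4}$.

**2.3 Algorithm.**

(S.0) Choose $w^0$, $\beta\in(0,1)$ and $\sigma\in(0,1/2]$. Set $k:=0$.

(S.1) Choose $\mu_k,\varepsilon_k>0$, and write $\Phi^k:=\Phi(\cdot;\mu_k,\varepsilon_k)$.

(S.2) Let $\Delta w^k$ be any solution of $\nabla\Phi^k(w^k)\Delta w=-\Phi^k(w^k)$. If there is none, stop with failure.

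(S.3) Let $t_k$ be the largest $t\in\{1,\beta,\beta^2,\dots\}$ with $\|\Phi^k(w^k+t\Delta w^k)\|^2\le(1-\sigma t)\|\Phi^k(w^k)\|^2$.

(S.4) Set $w^{k+1}:=w^k+t_k\Delta w^k$, increase $k$ by one, and return to (S.1).

Statements about all iterates refer to those that are generated.

**2.4 Definition.** An *update* is a passage from $(\mu,\varepsilon)$ to $(\mu',\varepsilon')$ with $0<\mu'\le\mu$ and $0<\varepsilon'\le\varepsilon$. It *succeeds* on a problem if Algorithm 2.3, with $w^0=w(\mu,\varepsilon)$ and $(\mu_k,\varepsilon_k)=(\mu',\varepsilon')$ for all $k$, converges to $w(\mu',\varepsilon')$. It is *$(m,R)$-safe* if it succeeds on every quadratic problem with $m\ge1$ constraints and $\|x(\mu,\varepsilon)\|\le R$.

We first record some elementary properties of $\varphi_\mu$.

**2.5 Lemma.** *Let $\mu>0$ and $y,z\in\mathbb R$. Put $r:=\varphi_\mu(y,z)/2$, $a:=y-r$ and $b:=z-r$.*

(a) *We have $a,b>0$ and $ab=\mu$. In particular, $\varphi_\mu(y,z)<2\min\{y,z\}=\varphi_0(y,z)$.*

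(b) *The function $\varphi_\mu$ is concave, with partial derivatives in $(0,2)$. Its linearization at $(y,z)$ vanishes at $(y^+,z^+)$ if and only if $y^+/a+z^+/b=2$.*

(c) *If $0\le\mu'\le\mu$, then $0\le\varphi_{\mu'}-\varphi_\mu\le2(\sqrt\mu-\sqrt{\mu'})$.*

(d) *If $y\le0$ and $y+z=2\sqrt\mu$, then $|\varphi_\mu(y,z)|\le\sqrt\mu+2|y|$.*

*Proof.* Let $S$ be the norm of $(y-z,2\sqrt\mu)$. Then $2a=S+y-z$ and $2b=S-y+z$, which gives (a). Since $S$ is convex in $(y,z)$, the function $\varphi_\mu=y+z-S$ is concave. Its gradient is $2(b,a)/(a+b)$, so the linearization equals $2(by^++az^+-2ab)/(a+b)$. This proves (b). Parts (c) and (d) follow from the triangle inequality for $S$. In (d) it gives $2\sqrt\mu\le S\le2\sqrt{2\mu}+2|y|$. □

The next lemma says that an accepted step cannot jump across a region of large residual. The use of concavity to preserve an upper bound on $\varphi_\mu$ is familiar from Burke and Xu [1].

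**2.6 Lemma.** *Consider a step of Algorithm 2.3 on a quadratic problem. Let $\psi(t)$ be a component of $\Phi^k(w^k+t\Delta w^k)$. Then*

$$|\psi(t)|\le\|\Phi^k(w^k)\|\qquad(0\le t\le t_k).$$

*Moreover, $\psi(t)=(1-t)\psi(0)$ for each affine component of $\Phi^k$, and $\psi(t)\le(1-t)\psi(0)$ for each of its last $m$ components.*

*Proof.* The Newton equation gives $\psi'(0)=-\psi(0)$. The last two assertions follow from this and from concavity. Each $\psi$ is concave or a polynomial of degree at most two, so after a change of sign we may assume that it is convex. Then

$$(1-t)\psi(0)\le\psi(t)\le\max\{\psi(0),\psi(t_k)\}.$$

By (S.3), both $|\psi(0)|$ and $|\psi(t_k)|$ are at most $\|\Phi^k(w^k)\|$. □

We shall also need a standard convergence argument.

**2.7 Lemma.** *Let Algorithm 2.3 run on a quadratic problem with fixed parameters $(\mu',\varepsilon')$. If the iterates stay in a compact set on which the Jacobian is nonsingular, they converge to $w(\mu',\varepsilon')$.*

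*Proof.* On this set, $\|\Delta w^k\|=O(\|\Phi^k(w^k)\|)=O(1)$. Taylor's formula gives a constant $c_1$ with

$$\|\Phi^k(w^k+t\Delta w^k)\|\le(1-t+c_1t^2)\|\Phi^k(w^k)\|\qquad(0\le t\le1).$$

Hence the step sizes are bounded away from zero, and the residuals tend to zero. Now apply Theorem 2.2(a). □

## 3 A One-Dimensional Example

We begin with a starting point off the path, where the mechanism is easiest to see. Let $n=m=1$ and

$$F(x)=x+10,\qquad g(x)=51-50x^2.\tag{2}$$

This is a strongly convex program. Its solution $x^*=-\sqrt{1.02}$ has a positive multiplier. The all-ones starting point used in [6] is strictly feasible and satisfies $z^0=g(x^0)$.

**3.1 Theorem.** *Apply Algorithm 2.3 to (2) with $w^0=(1,1,1)$. Suppose that $\mu_0,\varepsilon_0\le1$ and*

$$\sum_k\big(|\sqrt{\mu_{k+1}}-\sqrt{\mu_k}|+|\varepsilon_{k+1}-\varepsilon_k|\big)\le2.\tag{3}$$

*Then, for all $k\ge1$,*

$$x^k-x^*>1,\qquad y^k<-0.03,\qquad\|\Phi(w^k;0,0)\|>0.06.$$

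*Proof.* The first component of $\Phi$ is $(1+\varepsilon+100y)x+10$. By Lemma 2.5(b), the first Newton system is

$$(101+\varepsilon_0)\Delta x+100\Delta y=-111-\varepsilon_0,\qquad\Delta z=-100\Delta x,\qquad\Delta y+\Delta z=2\sqrt{\mu_0}-2.$$

Thus

$$\Delta x=\frac{89-\varepsilon_0-200\sqrt{\mu_0}}{10101+\varepsilon_0},\qquad|\Delta x|<0.012,\qquad-0.14<1+\Delta y<0.$$

After the full step, the first two components of $\Phi^0$ are $100\Delta x\Delta y$ and $-50\Delta x^2$. Their absolute values are below $1.4$ and $0.01$. The third has absolute value below $1.3$ by Lemma 2.5(d). The residual therefore drops from more than $111$ to less than $2$. Hence $t_0=1$ and $x^1>0$.

At any point with residual at most $6$, Lemma 2.5(a) gives $z>-3$. Hence $g(x)>-9$ and $|x|<2$. By Lemma 2.5(c), a change of parameters at such a point raises the residual by at most twice the corresponding term of (3). The line search never raises it. By induction, $\|\Phi^k(w^k)\|\le6$ and $|x^k|<2$ for all $k\ge1$.

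On the plane $x=0$, the first component of $\Phi$ equals $10$. By Lemma 2.6, no step with $k\ge1$ meets this plane, so $0<x^k<2$. From $(1+\varepsilon_k+100y^k)x^k\le-4$ we now obtain $y^k<-0.03$. The last assertion follows from $\varphi_0(y,z)\le2y$. □

Condition (3) holds for all nonincreasing sequences with $\mu_0,\varepsilon_0\le1$. It also holds for the rule of [6], in which $\mu_k$ is nonincreasing, $\mu_0=10^{-2}$, $\varepsilon_0=10^{-4}$, and $\varepsilon_k=\mu_k$ for $k\ge1$. In exact arithmetic, that implementation therefore never passes its termination test on (2).

## 4 A Lower Bound for Starting Points on the Path

One might blame the failure in Section 3 on the starting point. We now show that a single long update from an exact point of the path has the same effect.

Fix $m\ge1$, $R\ge0$ and an update. Put

$$s:=\sqrt\mu,\qquad s':=\sqrt{\mu'},\qquad h:=s-s',\qquad\gamma:=\frac{(\varepsilon-\varepsilon')R}{2\sqrt{\varepsilon'}},$$

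$$d:=(\gamma,-h,\dots,-h)^T\in\mathbb R^m,\qquad E:=\|d\|^2=\mu(\Gamma^2-\theta^2).$$

The construction depends on two numbers $\eta,\alpha>0$. The first Newton step will move $(y_1,z_1)$ from $(\eta,\mu/\eta)$ to $(-2\alpha,\hat z)$. To define $\hat z$, let $a,b$ be the numbers that Lemma 2.5, with parameter $\mu'$, attaches to $(\eta,\mu/\eta)$. Set

$$\hat z:=2b(1+\alpha/a),\qquad B:=\eta+2\alpha,\qquad C:=\hat z-\mu/\eta.$$

**4.1 Proposition.** *Suppose that $E>0$ and*

$$BC<E,\qquad\varphi_{\mu'}(-2\alpha,\hat z)^2\le2\varepsilon'\gamma^2+2(m-1)h^2.\tag{4}$$

*Then there is a strongly convex program with $m+1$ variables and $m$ constraints, only one of them nonaffine, with $\|x(\mu,\varepsilon)\|=R$ and the following property.*

*Start Algorithm 2.3 at $w(\mu,\varepsilon)$ with $(\mu_0,\varepsilon_0)=(\mu',\varepsilon')$. Let $\{\mu_k\}$ and $\{\varepsilon_k\}$ be nonincreasing, with $\{\varepsilon_k\}$ constant if $R>0$. Then $y_1^k<-\alpha$ for all $k\ge1$.*

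*If $R=0$, the program can be chosen so that its solution satisfies $\|x^*\|\le1$.*

The idea is as follows. The Lagrangian has curvature $\alpha+y_1$ in one variable $\xi$. The equation for $\xi$ allows the hyperplane $y_1=-\alpha$ to be crossed only through a narrow opening. The first step passes through this opening, and the concavity of $\varphi_\mu$ prevents the iterates from returning to it.

*Proof.* **Step 1: The program.** Let $\kappa>0$ be small. All $O$-constants below depend only on $m$, $R$, $\eta$, $\alpha$ and the update. On the space of vectors $x=(x_0,x_1,\dots,x_m)$ we use the affine coordinates

$$\xi:=\kappa+x_0/\kappa^2,\qquad u_1:=\sqrt{\varepsilon'}(x_1-R),\qquad u_i:=x_i/\kappa^2\quad(i\ge2),$$

and we write $\tau:=d^Tu/E$. Define

$$g_1:=\mu/\eta+C\tau+\tfrac12(\kappa^2-\xi^2),\qquad g_i:=s+u_i\quad(i\ge2),$$

$$\begin{aligned}\hat f:={}&\tfrac12\|u\|^2+\tfrac12u_1^2-2\gamma u_1+s\sum_{i\ge2}u_i+C\big(\eta\tau-\tfrac12B\tau^2\big)\\&+\tfrac12\alpha\xi^2-\kappa(\alpha+\eta)\xi+\kappa B(\xi-\kappa)\tau.\end{aligned}$$

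Let $f:=\hat f-\frac12\varepsilon'\|x\|^2$ and $F:=\nabla_xf$.

As $\kappa\to0$, the Hessian of $f$ in the coordinates $(\xi,u)$ tends to the block diagonal matrix with blocks $\alpha$ and $I-BC\,dd^T/E^2$. This matrix is positive definite because $BC<E$. Hence $f$ is strongly convex for small $\kappa$.

The active gradients can be linearly dependent only at a point where $g_1=0$, $\xi=0$, and $Cd$ lies in the span of the unit vectors of the active affine constraints. If $C=0$, the first two conditions are incompatible. If $C\ne0$, the third forces $\gamma=0$, $h>0$ and $u_i=-s$ for all $i\ge2$. Then $g_1=\mu/\eta+Cs/h+\kappa^2/2$, which is nonzero for all small $\kappa>0$. Thus the LICQ holds on $X$.

Put

$$\omega:=\frac{C(\eta-B\tau-y_1)+\kappa B(\xi-\kappa)}E.$$

The derivatives of $\hat f-y^Tg$ with respect to $\xi,u_1,\dots,u_m$ are

$$\begin{aligned}L_0&=(\alpha+y_1)\xi-\kappa(\alpha+\eta-B\tau),\\L_1&=2(u_1-\gamma)+\omega\gamma,\\L_i&=s+u_i-y_i-\omega h\qquad(i\ge2).\end{aligned}\tag{5}$$

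For any parameters $\mu'',\varepsilon''$, the first block of $\Phi(w;\mu'',\varepsilon'')$ is

$$\big(L_0/\kappa^2,\ \sqrt{\varepsilon'}L_1,\ L_2/\kappa^2,\dots,L_m/\kappa^2\big)^T+(\varepsilon''-\varepsilon')x.\tag{6}$$

**Step 2: The first iteration.** Consider the segment $v(t)$, $0\le t\le1$, given by

$$\xi=\kappa,\quad u=td,\quad y_1=\eta-tB,\quad z_1=\mu/\eta+tC,\quad y_i=z_i=s-th\quad(i\ge2).$$

Along it we have $\tau=t$, $\omega=0$, $g(x)=z$, and

$$L_0=0,\qquad L_1=-2\gamma(1-t),\qquad L_i=0,\qquad\varphi_{\mu'}(y_i,z_i)=2h(1-t)\quad(i\ge2).$$

At $t=0$, the point $x=(0,R,0,\dots,0)$ is feasible, and $y_iz_i=\mu$ for all $i$. By (6) and the definition of $\gamma$, it follows that $v(0)=w(\mu,\varepsilon)$.

Except for $\varphi_{\mu'}(y_1,z_1)$, each component of $\Phi^0(v(t))$ is $1-t$ times its initial value. For the remaining component, $-2\alpha/a+\hat z/b=2$. By Lemma 2.5(b), the vector $v(1)-v(0)$ solves the first Newton system. It is the only solution by Theorem 2.2(c). Furthermore,

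$$\|\Phi^0(v(0))\|^2\ge4\varepsilon'\gamma^2+4(m-1)h^2,\qquad\|\Phi^0(v(1))\|=N_0:=|\varphi_{\mu'}(-2\alpha,\hat z)|.$$

By (4) and $\sigma\le1/2$, the full step is accepted. Thus $w^1=v(1)$ and $y_1^1=-2\alpha$.

**Step 3: An a priori bound.** Let $N:=N_0+2\sqrt m\,s'+\varepsilon'$, which does not depend on $\kappa$. Consider parameters $\mu''\in(0,\mu']$ and $\varepsilon''\in(0,\varepsilon']$, with $\varepsilon''=\varepsilon'$ if $R>0$. Call $(w,\mu'',\varepsilon'')$ *admissible* if $y_1\le-\alpha$ and

$$\begin{gathered}\|\Phi(w;\mu'',\varepsilon'')\|_\infty\le N,\qquad L_1=0,\\z_i=g_i(x),\qquad\varphi_{\mu''}(y_i,z_i)\le2(s'-\sqrt{\mu''})\qquad(i\ge2).\end{gathered}\tag{7}$$

We claim that $u=O(1)$ and $\xi=O(1)$ for all admissible triples when $\kappa$ is small.

Lemma 2.5(a) gives $y_1,z_1\ge-N/2$. Hence $y_1=O(1)$ and $g_1(x)\ge-3N/2$. The latter implies $\xi=O(1+\|u\|)$, and so

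$$\omega=-BC\tau/E+O(1+\kappa\|u\|).$$

Let $i\ge2$. From (6) we get $L_i=O(\kappa^2+\kappa^4\|u\|)$. Then (5) gives $y_i=O(1+\|u\|)$. By Lemma 2.5(a), we have $(y_i-r_i)(s+u_i-r_i)=\mu''$ with $|r_i|\le N/2$. Expanding this product shows that $y_iu_i=O(1+\|u\|)$.

Insert these estimates and $L_1=0$ into the identity

$$\sum_{i=1}^mu_iL_i=\|u\|^2+u_1^2+\omega E\tau-2\gamma u_1+\sum_{i\ge2}(su_i-y_iu_i).$$

We obtain

$$\|u\|^2-BC\tau^2\le O(1+\|u\|+\kappa\|u\|^2).$$

The left-hand side is at least $\min\{1,1-BC/E\}\|u\|^2$. This proves the claim.

In particular, $x_i=O(\kappa^2)$ for $i\ne1$. If $R=0$, then $\gamma=0$, and $L_1=0$ means $x_1=0$. In this case, $\|x\|\le1$ for all admissible triples when $\kappa$ is small.

**Step 4: For small $\kappa$, no admissible triple has $y_1=-\alpha$.** Suppose that one does. By (6) and Step 3, we have $L_0=O(\kappa^2)$. Thus (5) gives

$$\alpha+\eta-B\tau=O(\kappa),\tag{8}$$

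and hence $\omega=O(\kappa)$. The other equations in (5) now yield $u_1=\gamma+O(\kappa)$ and $y_i=z_i+O(\kappa)$ for $i\ge2$. By Lemma 2.5(b),

$$\varphi_{\mu''}(y_i,z_i)=2z_i-2\sqrt{\mu''}+O(\kappa).$$

The last condition in (7) therefore gives $z_i\le s'+O(\kappa)$, that is, $u_i\le-h+O(\kappa)$. Consequently,

$$\tau=\frac1E\Big(\gamma u_1-h\sum_{i\ge2}u_i\Big)\ge1-O(\kappa).$$

Since $B=\eta+2\alpha$, this implies $\alpha+\eta-B\tau\le-\alpha+O(\kappa)$, contradicting (8).

**Step 5: The later iterations.** Fix $\kappa$ so small that Steps 1–4 apply, and put

$$N_k:=N_0+2\sqrt m\,(s'-\sqrt{\mu_k})+\varepsilon'-\varepsilon_k\le N.$$

We show by induction that $(w^k,\mu_{k-1},\varepsilon_{k-1})$ is admissible and $\|\Phi^{k-1}(w^k)\|\le N_{k-1}$. For $k=1$, this follows from Step 2.

Assume the statement for $k$, and change the parameters to $(\mu_k,\varepsilon_k)$. By Lemma 2.5(c), each of the last $m$ components of $\Phi$ changes by at most $2(\sqrt{\mu_{k-1}}-\sqrt{\mu_k})$. The first block is unchanged if $R>0$. If $R=0$, it changes in norm by at most $\varepsilon_{k-1}-\varepsilon_k$, because $\|x^k\|\le1$. Thus $(w^k,\mu_k,\varepsilon_k)$ is admissible and $\|\Phi^k(w^k)\|\le N_k$.

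The functions $L_1$ and $g_i(x)-z_i$, $i\ge2$, are affine in $w$. The $x_1$-component of (6) is a fixed nonzero multiple of $L_1$: it equals $\sqrt{\varepsilon'}L_1$ if $R>0$, and $(\varepsilon'+\varepsilon_k)x_1$ if $R=0$. Lemma 2.6 now shows that (7), with parameters $(\mu_k,\varepsilon_k)$, holds on the entire segment from $w^k$ to $w^{k+1}$. By Step 4, this segment contains no point with $y_1=-\alpha$. Hence $y_1^{k+1}<-\alpha$. Finally, (S.3) gives $\|\Phi^k(w^{k+1})\|\le N_k$, which completes the induction.

It remains to bound $x^*$ when $R=0$. The variable $x_1$ then occurs only in the term $\varepsilon'x_1^2/2$ of $f$, so $x_1^*=0$. In the coordinates $(\xi,u)$, the function $f$ is strongly convex uniformly in $\kappa$, and its gradient at the feasible point $(\kappa,0)$ is $O(1)$. Hence $(\xi^*,u^*)=O(1)$ and $x^*=O(\kappa^2)$. □

Two choices of $\eta$ and $\alpha$ give our main result. Note that $y_1^k<-\alpha$ implies

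$$\|\Phi^k(w^k)\|>2\alpha\qquad\text{and}\qquad\|\Phi(w^k;0,0)\|>2\alpha$$

by Lemma 2.5(a). In particular, no accumulation point of the iterates is a KKT-point or a point of the path.

**4.2 Theorem.** *Let $m\ge1$, $R\ge0$ and an update be given, with $\theta$ and $\Gamma$ as in (1). Let Algorithm 2.3 start at $w(\mu,\varepsilon)$ with $(\mu_0,\varepsilon_0)=(\mu',\varepsilon')$.*

(a) *Suppose that $\Gamma^2>1+\theta^2$. Then there are $\alpha>0$ and a strongly convex program with $m$ constraints, only one of them nonaffine, such that $\|x(\mu,\varepsilon)\|\le R$ and*

$$y_1^k<-\alpha\qquad(k\ge1)$$

*whenever $\{\mu_k\}$ is nonincreasing and $\{\varepsilon_k\}$ is constant. In particular, the update is not $(m,R)$-safe.*

(b) *If $(m-1)\theta^2>1$, the program can be chosen so that $\|x^*\|\le1$ and the conclusion holds for all nonincreasing sequences $\{\mu_k\}$ and $\{\varepsilon_k\}$.*

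(c) *If $(m-1)\theta^2\ge4$, one can moreover achieve $2\alpha\ge\frac16\|\Phi^0(w^0)\|$ in (b).*

*Proof.* (a) The hypothesis says that $E>\mu$. Choose $\nu>0$ with

$$\mu(1+2\nu)(1+2\nu\mu/\mu')<E.$$

Set $\alpha:=\nu\eta$, and let $\eta\downarrow0$. From $b-a=\mu/\eta-\eta$ and $ab=\mu'$ we get $\eta b\to\mu$ and $\alpha/a\to\nu\mu/\mu'$. Therefore

$$BC=(1+2\nu)(\eta\hat z-\mu)\to\mu(1+2\nu)(1+2\nu\mu/\mu').$$

Also $\hat z\to\infty$, and

$$|\varphi_{\mu'}(-2\alpha,\hat z)|\le4\alpha+2\mu'/\hat z\to0.$$

Hence (4) holds for small $\eta$, and Proposition 4.1 applies.

(b) Use the same argument with $R=0$, for which $E=\mu(m-1)\theta^2>\mu$.

(c) Take $R=0$, $\eta=s$ and $\alpha=\sqrt E/5$. The hypothesis gives $s\le\sqrt E/2$. Here $a=b=s'$ and $\hat z=2s'+2\alpha$, so $C\le B\le0.9\sqrt E$. By Lemma 2.5(d),

$$|\varphi_{\mu'}(-2\alpha,\hat z)|\le s'+4\alpha\le1.3\sqrt E.$$

Since $E=(m-1)h^2$, both conditions in (4) hold. Moreover, $\|\Phi^0(w^0)\|=2\sqrt m\,h$, and $m\ge6$ because $\theta<1$. Thus

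$$\frac{2\alpha}{\|\Phi^0(w^0)\|}=\frac15\sqrt{1-\frac1m}>\frac16.\qquad\square$$

## 5 Safe Updates

We now show that the bound of Section 4 has the right order in both parameters. Fix a quadratic problem and an update. Let $\bar w=(\bar x,\bar y,\bar z):=w(\mu',\varepsilon')$ and $H:=\varepsilon'I+\sum_i\bar y_iQ_i$. For a point $w$, put

$$e:=x-\bar x,\qquad p_i:=y_i/\bar y_i-1,\qquad q_i:=z_i/\bar z_i-1,\qquad|e|^2:=e^THe/\mu',$$

$$\delta(w):=\big(|e|^2+\|p\|^2+\|q\|^2\big)^{1/2}.$$

Thus $\delta(w)$ is a norm of $w-\bar w$.

**5.1 Lemma.** *If $\delta:=\delta(w)\le0.22$, then $\nabla\Phi(w;\mu',\varepsilon')$ is nonsingular, and the full Newton step leads to a point $w^+$ with $\delta(w^+)\le4\delta^2$.*

*Proof.* Since $y\ge(1-\delta)\bar y>0$, the Jacobian is nonsingular by Theorem 2.2(c). We mark the quantities belonging to $w^+$ by a plus sign. Expand the first two blocks of $\Phi(\bar w;\mu',\varepsilon')=0$ about $w$, and subtract the Newton equations. This gives

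$$\Big(A+\varepsilon'I+\sum_iy_iQ_i\Big)e^+-\nabla g(x)^T(y^+-\bar y)=\sum_i\bar y_ip_iQ_ie,$$

$$\nabla g_i(x)^Te^+=\bar z_iq_i^+-\tfrac12e^TQ_ie.$$

Multiply the first equation by $(e^+)^T/\mu'$ and insert the second. Monotonicity, $\bar y_i\bar z_i=\mu'$ and the Cauchy–Schwarz inequality yield

$$\begin{aligned}(1-\delta)|e^+|^2&\le(p^+)^Tq^++\tfrac12\|p^+\|\,|e|^2+\|p\|\,|e|\,|e^+|\\&\le(p^+)^Tq^++\delta^2\delta_+.\end{aligned}\tag{9}$$

Let $a_i,b_i$ be the numbers attached to $(y_i,z_i)$ by Lemma 2.5 with parameter $\mu'$. Put $\lambda_i:=a_i/\bar y_i=\bar z_i/b_i$. The remaining Newton equations read

$$p_i^+/\lambda_i+\lambda_iq_i^+=-\chi(\lambda_i),\qquad\chi(\lambda):=\lambda+1/\lambda-2.\tag{10}$$

The identity $a_i-b_i=y_i-z_i$ can be written as

$$\bar y_i(\lambda_i-1-p_i)=\bar z_i(1/\lambda_i-1-q_i).$$

So $\lambda_i$ lies between $1+p_i$ and $1/(1+q_i)$. Since $\chi$ is convex and $\chi(1/\lambda)=\chi(\lambda)$, we obtain

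$$1-\delta\le\lambda_i\le\frac1{1-\delta},\qquad0\le\chi(\lambda_i)\le\frac{p_i^2+q_i^2}{1-\delta}.$$

Squaring and summing (10) gives

$$(1-\delta)^2\big(\|p^+\|^2+\|q^+\|^2\big)+2(p^+)^Tq^+\le\frac{\delta^4}{(1-\delta)^2}.$$

Adding twice (9), we find

$$(1-\delta)^2\delta_+^2\le\frac{\delta^4}{(1-\delta)^2}+2\delta^2\delta_+.$$

Hence $\delta_+\le(1+\sqrt2)\delta^2/(1-\delta)^2\le4\delta^2$. □

**5.2 Lemma.** *Suppose that $\|x(\mu,\varepsilon)\|\le R$, and let $\Lambda:=2\Gamma/(1-\theta)$. Then $\delta(w(\mu,\varepsilon))\le\Lambda+\Lambda^2/2$.*

*Proof.* Let $w:=w(\mu,\varepsilon)$, $\vartheta:=\sqrt{\mu/\mu'}-1$ and $\rho:=(\varepsilon-\varepsilon')R/\sqrt{\varepsilon'\mu'}$. Then $\Lambda^2=4m\vartheta^2+\rho^2$. We have

$$\nabla g_i(x)^Te=z_i-\bar z_i-\tfrac12e^TQ_ie,\qquad\nabla g_i(\bar x)^Te=z_i-\bar z_i+\tfrac12e^TQ_ie.$$

Subtract the first blocks of the equations for $w$ and $\bar w$, and multiply by $e^T$. This gives

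$$e^TAe+\varepsilon'\|e\|^2+(\varepsilon-\varepsilon')x^Te+\tfrac12\sum_i(y_i+\bar y_i)e^TQ_ie=\mu'p^Tq.$$

Since $\frac12\varepsilon'\|e\|^2+(\varepsilon-\varepsilon')x^Te\ge-\mu'\rho^2/2$, it follows that $|e|^2\le2p^Tq+\rho^2$. Consequently,

$$\delta(w)^2\le\rho^2+\|p+q\|^2,\qquad-p^Tq\le\rho^2/2.$$

Next, $(1+p_i)(1+q_i)=(1+\vartheta)^2$, and both factors are positive. By the inequality of arithmetic and geometric means,

$$0\le p_i+q_i-2\vartheta=\vartheta^2-p_iq_i.$$

These nonnegative numbers have sum at most $m\vartheta^2+\rho^2/2\le\Lambda^2/2$. Thus the vector $(\rho,p+q)$ is within $\Lambda^2/2$ of $(\rho,2\vartheta,\dots,2\vartheta)$, whose norm is $\Lambda$. □

**5.3 Theorem.** *Every update with $\Gamma\le1/11$ is $(m,R)$-safe.*

*Proof.* We have $\theta\le1/11$, so $\Lambda\le1/5$. Lemma 5.2 gives $\delta(w^0)\le0.22$. By Lemma 5.1, the Jacobian is nonsingular on the compact convex set $\{w\mid\delta(w)\le0.22\}$, and full Newton steps map this set into itself. By convexity, so do damped steps. Lemma 2.7 completes the proof. □

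For the coupling $\varepsilon=\mu$ used in [6], Theorems 4.2 and 5.3 determine the order of the length of the best schedule that is fixed in advance.

**5.4 Corollary.** *Let $m\ge3$, and keep $\varepsilon=\mu$. Consider the quadratic problems with $m$ constraints that have a solution of norm at most one. Call a sequence of consecutive updates universal if each of them succeeds on all these problems.*

*A universal sequence which reduces $\mu$ by a factor of at least $T>1$ contains at least $\frac12(\sqrt{m-1}-1)\ln T$ updates. There is one with $\lceil15\sqrt m\ln T\rceil$ updates.*

*Proof.* By Theorem 4.2(b), each update in a universal sequence has $\theta\le1/\sqrt{m-1}$. Therefore

$$\ln(\mu/\mu')=-2\ln(1-\theta)\le\frac{2\theta}{1-\theta}\le\frac2{\sqrt{m-1}-1},$$

which proves the lower bound.

For the upper bound, Theorem 2.2(b) allows us to take $R=2\sqrt m$. With $\theta=1/(30\sqrt m)$ we get

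$$\Gamma^2\le m\theta^2\Big(1+\frac4{(1-\theta)^2}\Big)<\frac1{121}.$$

These updates succeed by Theorem 5.3, and each satisfies $\ln(\mu/\mu')\ge2\theta$. □

Finally, we verify that the nonaffine constraint in Theorem 4.2 is needed.

**5.5 Proposition.** *On a quadratic problem whose constraints are all affine, every update succeeds.*

*Proof.* By Theorem 2.2(c) and Lemma 2.7, it suffices to bound the iterates. Let $r^k:=\varphi_{\mu'}(y^k,z^k)/2$ and $a^k:=y^k-r^k>0$. The residuals, and hence the vectors $r^k$, are bounded.

Lemma 2.6 gives $z^k=g(x^k)$ and $r_i^k\le\max\{r_i^0,0\}<z_i^0$. So there is a constant $c_2>0$ with $z_i^0-r_i^k\ge c_2$ for all $i$ and $k$. Since $(a^k)^T(z^k-r^k)=m\mu'$, we obtain

$$(y^k)^T(z^k-z^0)\le m\mu'-c_2\|a^k\|_1+O(\|x^k-x^0\|).$$

Multiplying the first block of $\Phi^k(w^k)$ by $(x^k-x^0)^T$ and using monotonicity now gives

$$\varepsilon'\|x^k-x^0\|^2+c_2\|a^k\|_1\le m\mu'+O(\|x^k-x^0\|).$$

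Thus $x^k$ and $a^k$ are bounded, and so are $y^k$ and $z^k$. □

## 6 Final Remarks

For affine monotone operators and concave quadratic constraints, the quantity $\Gamma$ in (1) decides, up to an absolute constant, whether an update is safe. The exact threshold between $1/11$ and $\sqrt{1+\theta^2}$ remains open. All our counterexamples are strongly convex and satisfy the LICQ on the whole feasible set. Their exact paths therefore converge by the results of [6], and the failure lies entirely in the Newton iteration.

The programs of Section 4 depend on the update, and they use the fact that the line search is not invariant under scaling. They do not exclude rules which choose the update after inspecting the problem data, or which undo a step. Nor do they apply to methods which enforce $y\ge0$, as in [5].

One of the two failures reported in [6] occurs on problem HS43, which has a strongly convex quadratic objective and quadratic constraints. We have not made numerical experiments, and we do not claim that this particular failure has the cause described here.
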